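# Optimal Estimates in Risk-Averse Optimization Problems with Operator Stable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimization problems with a random factor are usually solved by putting the empirical measure in place of the unknown distribution. For stable data of index $\nu\in(1,2)$ this yields in general only the rate $N^{-(1-1/\nu)}$. We determine the best possible rates. The $s$-dimensional random vector is assumed to be operator stable, with a finite mean and no normal component. The dependence between its components is otherwise unknown, apart from uniform nondegeneracy.

If the exponent matrix is known, or is unknown but diagonal, optimal values of Lipschitz problems with a compact decision set in $R^n$ can be estimated at the rate $N^{-1/2}$. Nonlinear dependence on the distribution, Wasserstein-Lipschitz risk measures and regular individual Value-at-Risk constraints are allowed. For every such distribution class with a given exponent and a sufficiently large bound on the first moment, we also find the minimax rate for the whole distribution in the Wasserstein and total variation metrics. It is $N^{-1/2}$ for $s\le2$. For $s\ge3$ and a diagonal exponent with indices $\nu_1\le\dots\le\nu_s$, it is $N^{-1/(1+d)}$ if $\nu_1=\nu_2$ and $(\log N/N)^{1/(1+d)}$ otherwise, where $d=\sum_{i\ge2}1/\nu_i$.

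**Keywords** Stochastic optimization, risk measures, nonlinear dependence, operator stable distributions, Wasserstein metric, minimax rates
**JEL classification** C14, C44
**AMS classification** 90C15, 62G05, 60E07

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution $F$, let $\mathsf E_F$ be the expectation under $F$, and let $X_F\subset X\subset R^n$ be a set of feasible decisions. We consider the problem

$$\varphi(F)=\inf\{\Phi(x,F)\mid x\in X_F\},\qquad \Phi(x,F)=\mathsf E_F\,\bar g_0(x,\xi,\mathsf E_Fh(x,\xi))+\mathcal R(F^\ell_x).\tag{1}$$

Here $\bar g_0$ is real-valued, $h$ is vector-valued, $F_x^\ell$ is the distribution of a loss $\ell(x,\xi)$, and $\mathcal R$ is a law invariant risk measure. For $\mathcal R=0$ this is the problem studied by Kaňková (2013). It includes the following cases.

(i) The portfolio criterion of Konno and Yamazaki (1991) corresponds to $h(x,z)=\langle x,z\rangle$ and $\bar g_0(x,z,y)=|\langle x,z\rangle-y|$.

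(ii) Conditional Value-at-Risk, or any spectral risk measure with a bounded spectrum, can be taken as $\mathcal R$.

(iii) The constraints $VaR_{\alpha_i}(g_i(x)-\xi_i)\le u_0^i$ give $X_F=X(k_F)$, where $k_F$ is the vector of marginal $(1-\alpha_i)$-quantiles and
$$X(v)=\{x\in X: g_i(x)-u_0^i\le v_i,\ i=1,\dots,s\}.$$

In practice $F$ is known only through $N$ observations, and it is customary to replace it by the empirical measure $F^N$. For components with tail indices $\nu_i\in(1,2)$, with stable distributions as the main example, Kaňková (2013, Theorem 5) states the rate $N^{-(1-1/\nu)}$, where $\nu=\min\nu_i$. Her argument uses the one-dimensional theory of del Barrio et al. (1999); for higher dimensions see Fournier and Guillin (2015). This rate is slow: it equals $N^{-1/6}$ for $\nu=1.2$. Under moment assumptions alone its exponent cannot be improved (Devroye et al. 2016). We ask whether it can be improved for the stable distributions themselves.

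For $s=1$ the model has four parameters, which can be estimated at the rate $N^{-1/2}$ (Press 1972; DuMouchel 1973). For $s\ge2$ the model is infinite-dimensional, since the dependence is described by an arbitrary spectral measure. Estimators of that measure were proposed by Nolan et al. (2001) and Pivato and Seco (2003). Zhang et al. (2023) give minimax bounds for it in heavy-tailed factor models. These papers do not provide optimal rates for $F$ or for the value of (1).

We work with operator stable distributions (Sharpe 1969; Meerschaert and Scheffler 2001), which permit a different index in each component. We assume nondegeneracy, a finite mean and no normal component. Under Lipschitz assumptions, and for a known or diagonal exponent, Theorem 2 shows that (1) can be solved at the rate $N^{-1/2}$ in every dimension. Theorem 3 gives the exact minimax order for estimating $F$, that is, for an estimate which must serve all Lipschitz problems at once. For a diagonal exponent, the heaviest tail governs the empirical rate above, but it does not enter the optimal power of $N$.

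**Remark 1.** Proposition 2 of Kaňková (2013) bounds the change of an expectation by the distances between marginals. This requires a restriction on the dependence, because two distributions with equal marginals can give different values of $\mathsf E|\xi_1-\xi_2|$. We do not use that proposition.

## 2. Definitions and auxiliary assertions

The symbol $\|\cdot\|$ denotes the $\mathcal L_1$ norm and the induced matrix norm. For a finite signed measure $D$ put $D(g)=\int g\,dD$. The norm $\|D\|_{TV}$ is the supremum of $D(g)$ over $|g|\le1$. The norm $\|D\|_{BL}$ is the supremum over those $g$ which are also 1-Lipschitz. The Wasserstein distance $W(F,G)$ is the supremum of $(F-G)(g)$ over all 1-Lipschitz $g$. We write $\chi_F$ for the characteristic function, $B'$ for the transpose of a matrix $B$, and $t^B=\exp(B\log t)$.

**Definition 1.** A distribution $F$ with mean $\mu$ is *operator stable with exponent $B$* if independent $\xi,\xi'$ with distribution $F$ satisfy
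$$t_1^B(\xi-\mu)+t_2^B(\xi'-\mu)\overset d=(t_1+t_2)^B(\xi-\mu)\qquad\text{for all }t_1,t_2>0.\tag{2}$$

The case $B=I/\nu$ gives the usual $\nu$-stable vectors. If $B=\operatorname{diag}(1/\nu_i)$, then $\xi_i$ is $\nu_i$-stable.

Fix $M,b>0$ and a compact set $\mathcal B$ of real matrices whose eigenvalues have real parts in $(1/2,1)$. For $B\in\mathcal B$ let $\mathcal S(B)$ consist of the operator stable distributions with exponent $B$ such that
$$\mathsf E_F\|\xi\|\le M,\qquad |\chi_F(u)|\le e^{-b}\quad\text{for }\|u\|=1.$$
Every operator stable distribution with exponent $B$ which is not carried by a hyperplane belongs to such a class.

Exponents need not be unique, so we let $\mathcal S$ be the set of pairs $(F,B)$ with $B\in\mathcal B$ and $F\in\mathcal S(B)$. We write briefly $F\in\mathcal S$, and
$$\theta_F=(B,\mu)\in\Theta:=\mathcal B\times\{\|\mu\|\le M\}.$$
Unless stated otherwise, the positive constants $c,C$ and the constants implicit in $\asymp$ depend only on $s,\mathcal B,M,b$.

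There are numbers $1/2<a_1<a_2<1$ with the following property. Each $B\in\mathcal B$ admits an inner product $(\cdot,\cdot)$, with a norm $|\cdot|\asymp\|\cdot\|$, such that
$$a_1|z|^2\le(Bz,z)\le a_2|z|^2,\qquad\text{hence}\qquad t^{a_1}|z|\le|t^Bz|\le t^{a_2}|z|\quad(t\ge1).\tag{3}$$
For a single matrix, use a real Jordan form with a small nilpotent part. The same inner product serves nearby matrices, and $\mathcal B$ is compact.

**Definition 2.** For $s\ge2$ let $\sigma_1(t)\ge\dots\ge\sigma_s(t)$ be the singular values of $t^B$, and put
$$V_B(t)=\sigma_2(t)\cdots\sigma_s(t)\Big(1+\log\frac{\sigma_1(t)}{\sigma_2(t)}\Big).$$
Let $t_N$ be the least $t\ge1$ with $tV_B(t)=N$. Set
$$r_N(B)=N^{-1/2}\quad\text{for }s\le2,\qquad r_N(B)=1/t_N\quad\text{for }s\ge3.$$

**Lemma 1.** *The following assertions hold for $F\in\mathcal S(B)$, $B\in\mathcal B$.*

(i) *$P\{\|t^{-B}\xi\|>C\}\le C/t$ for $t\ge1$. Consequently $\mathsf E_F\|\xi\|^r$ is bounded on $\mathcal S$ for each $0<r<1/a_2$.*

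(ii) *The set $\mathcal S$ is compact when distributions are compared by $W$, and also when they are compared by total variation.*

(iii) *$\|F*\delta_v-F\|_{TV}\le C\|v\|$ and $\|F*(\delta_v+\delta_{-v}-2\delta_0)\|_{TV}\le C\|v\|^2$.*

**Proof.** (i) Let $\chi$ be the characteristic function of $\xi-\mu$. By (2) and continuity,
$$\chi(t^{B'}u)=e^{-t\psi(u)},\qquad \operatorname{Re}\psi(u)\ge0.\tag{4}$$
We have $|1-\chi(u)|\le2M\|u\|$. So there is $u_0>0$ such that (4) stays within $1/2$ of 1 for $t\le1$ and $\|u\|\le u_0$. For these $u$ we get $|\psi(u)|\le1$, and the characteristic function of $t^{-B}(\xi-\mu)$ differs from 1 by at most $1/t$. Apply to each coordinate $Y$ the truncation inequality
$$P\{|Y|>2/u_0\}\le u_0^{-1}\int_{-u_0}^{u_0}(1-\mathsf Ee^{iuY})\,du,$$
and use (3).

(ii) By (i), the distributions are tight and uniformly integrable. The defining conditions pass to limits, which gives compactness for $W$.

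For $\|u\|\ge1$ choose $t\ge1$ with $\|t^{-B'}u\|=1$. Then $\|u\|\le Ct$, and (4) gives $|\chi(u)|\le e^{-c\|u\|}$. By Fourier inversion, weak convergence in $\mathcal S$ implies convergence of densities. Scheffé's lemma gives convergence in total variation.

(iii) Put $T_v=\delta_v-\delta_0$ and $\eta(r)=\sup_{|v|\le r}\|T_v*F\|_{TV}$. Let $F^\circ$ be the distribution of $2^{-B}(\xi-\mu)+\mu/2$, so that $F=F^\circ*F^\circ$. Then
$$\|T_v*T_v*F\|_{TV}\le\|T_v*F^\circ\|_{TV}^2\le\eta(2|v|)^2.\tag{5}$$
As in Marchaud's inequality, the identity $2T_v=T_{2v}-T_v*T_v$ gives
$$\eta(r)\le\tfrac12\eta(2r)(1+\eta(2r)).$$
By (ii) there is a constant $r_0>0$ with $\eta(r_0)\le1/2$. Thus $\eta_k=\eta(2^{-k}r_0)$ satisfies $\eta_k\le(3/4)^k$, and then $2^k\eta_k\le\prod_j(1+\eta_j)\le C$. This proves the first bound. The second follows from (5). □

**Lemma 2.** *Let $s\ge2$ and let $U$ be a centred ball of fixed radius in the norm $|\cdot|$. For $t,\lambda\ge1$,*
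$$\int_{t^BU}\frac{dz}{\|z\|}\asymp V_B(t),\qquad c\lambda^{(s-1)a_1}\le\frac{V_B(\lambda t)}{V_B(t)}\le C\lambda^{(s-1)a_2}.\tag{6}$$

**Proof.** The integral equals $\det(t^B)\int_U\|t^B\omega\|^{-1}d\omega$. By homogeneity and the singular value decomposition, it has the order
$$\sigma_1\cdots\sigma_s\int_{[0,1]^s}\frac{d\omega}{\max_i\sigma_i\omega_i}.$$
The maximum lies between $\max(\sigma_1\omega_1,\sigma_2\omega_2)$ and $\max(\sigma_1\omega_1,\sigma_2)$. Both choices give an integral of order $\sigma_1^{-1}(1+\log(\sigma_1/\sigma_2))$.

Replacing $t$ by $\lambda t$ multiplies the original integral by a factor between $c\det(\lambda^B)/\sigma_1(\lambda)$ and $C\det(\lambda^B)/\sigma_s(\lambda)$. Now apply (3). □

For problem (1) we use the following assumptions.

**B.1** The set $X$ is compact. The functions $\bar g_0(x,z,y)$, $\ell(x,z)$ and the components $h_j(x,z)$ are $L$-Lipschitz in $z$. They are $L(1+\|z\|)$-Lipschitz in their other arguments.

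**B.2** The functional $\mathcal R$ is $L$-Lipschitz with respect to $W$ on $R^1$.

**B.3** Either $X_F=X$, or $X_F=X(k_F)$ and there are $\delta,\vartheta>0$ such that:

- each marginal density exceeds $\vartheta$ within distance $2\delta$ of the corresponding quantile;
- for $\|v-k_F\|\le\delta$, the set $X(v)$ is nonempty and its Hausdorff distance from $X_F$ is at most $L\|v-k_F\|$.

## 3. Problem analysis

The statistical assumptions are these.

**A.1** The observations $\xi^1,\dots,\xi^N$, $N\ge3$, are independent with distribution $F\in\mathcal S(B)$, $B\in\mathcal B$.

**A.2** Either $B$ is known, or all matrices in $\mathcal B$ are diagonal.

We use three disjoint blocks of $m=\lfloor N/3\rfloor$ observations. Minima over $\mathcal S$ are taken up to an error $1/N$ within a fixed countable dense subset, which makes the estimators measurable. The finite-dimensional parameter $\theta_F$ can be estimated as in Press (1972).

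**Lemma 3.** *Under A.1 and A.2, the first block determines $\hat\theta\in\Theta$ with $\mathsf E\|\hat\theta-\theta_F\|\le CN^{-1/2}$.*

**Proof.** Let $l$ be the principal logarithm of $\chi_F$. Take $u=u_1e_i$, where the constant $u_1\in(0,1)$ is so small that $|1-\chi_F|\le1/2$ on a ball containing all arguments used below. By (4),
$$\langle u,(2I-2^B)\mu\rangle=\operatorname{Im}\big(2l(u)-l(2^{B'}u)\big).$$
By (3), the inverse of $2I-2^B$ is bounded. If $B=\operatorname{diag}(1/\nu_i)$, then (4) also gives
$$2^{\nu_i}=\frac{\operatorname{Re}l(2u)}{\operatorname{Re}l(u)},\qquad \mu_i=\frac{\operatorname{Im}(2^{\nu_i}l(u)-l(2u))}{(2^{\nu_i}-2)u_1}.$$
Here $|\operatorname{Re}l(u)|\ge bu_1^2$ and $\nu_i\ge1/a_2>1$.

In both cases $\theta_F$ is a Lipschitz function of $2s$ prescribed values of $\chi_F$. Their empirical counterparts have mean error at most $m^{-1/2}$. Choose the element of $\mathcal S$, or of $\mathcal S(B)$ if $B$ is known, whose values are nearest to the empirical ones. Let $\hat\theta$ be its parameter. □

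The next step represents an expectation through pairs of observations, in a way that is insensitive to one large member of the pair. For $\theta=(B,\mu)\in\Theta$ and a Lipschitz function $g$, put $g_{[k]}(y)=g(\mu+2^{kB}y)-g(\mu)$ and
$$K_g^\theta(z,z')=g(\mu)+\sum_{k=0}^\infty2^{-k-1}\big[g_{[k]}(z-\mu)+g_{[k]}(z'-\mu)-g_{[k]}(z+z'-2\mu)\big].\tag{7}$$
Sums of pairs were used by Fan (2006) to estimate the index of stability. Summing over dilations is related to the semigroup solution of Stein's equation for stable laws (Chen et al. 2019), but (7) does not involve the spectral measure.

**Proposition 1.** *Let $g$ be 1-Lipschitz. The kernel $K_g^\theta$ is symmetric and $C$-Lipschitz, and*
$$|K_g^\theta(z,z')-g(\mu)|\le C\min(\|z-\mu\|,\|z'-\mu\|).\tag{8}$$
*If $\xi,\xi'$ are independent with distribution $F\in\mathcal S$, then*
$$|\mathsf EK_g^\theta(\xi,\xi')-F(g)|\le C\|\theta-\theta_F\|.\tag{9}$$

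**Proof.** The function $g_{[k]}$ vanishes at zero and has Lipschitz constant at most $\|2^{kB}\|\le C2^{ka_2}$. Hence
$$|g_{[k]}(y)+g_{[k]}(y')-g_{[k]}(y+y')|\le2\|2^{kB}\|\min(\|y\|,\|y'\|).$$
Since $a_2<1$, summation gives (8) and the Lipschitz property.

Put $Y=\xi-\mu$ and $Y'=\xi'-\mu$. As $g_{[k+1]}(y)=g_{[k]}(2^By)$, a shift of the summation index gives
$$\mathsf EK_g^\theta(\xi,\xi')-F(g)=\sum_{k\ge0}2^{-k-1}\big[\mathsf Eg_{[k]}(2^BY)-\mathsf Eg_{[k]}(Y+Y')\big].$$
This is at most $C$ times the distance $W$ between the distributions of $2^BY$ and $Y+Y'$. Write $\theta_F=(B_F,\mu_F)$. By (2), $Y+Y'$ is distributed as $2^{B_F}(\xi-\mu_F)+2(\mu_F-\mu)$. Coupling through the same $\xi$ proves (9). □

**Remark 2.** At $\theta=\theta_F$ the kernel is unbiased. For $B=\operatorname{diag}(1/\nu_i)$ and $\nu=\min\nu_i$, the proof and the inequality $\min(\|Y\|,\|Y'\|)^2\le\|Y\|\|Y'\|$ give
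$$\operatorname{Var}K_g^{\theta_F}(\xi,\xi')\le\frac4{(2-2^{1/\nu})^2}\Big(\sum_{i=1}^s\mathsf E|\xi_i-\mu_i|\Big)^2.$$
This bound involves only the marginals, as was intended in Kaňková (2013).

To estimate $F$ itself we spread each observation along its orbit under the dilations $t^B$. Let $\tau$ be uniform on $[\frac12-\varepsilon_0,\frac12+\varepsilon_0]$, and let $\zeta$ be independent of $\tau$ and uniform on $[0,\varepsilon_0]^s$. For $\theta=(B,\mu)$ define
$$A_\theta G=\text{the distribution of }\tau^B(\xi-\mu)+\zeta,$$
where $\xi$ has distribution $G$ and is independent of $(\tau,\zeta)$. The map $A_\theta$ is linear in $G$. On the stable model it can be inverted with the loss of only a constant factor.

**Proposition 2.** *The constant $\varepsilon_0\in(0,1/6)$ can be chosen so that, for all $F,G\in\mathcal S$ and $\theta\in\Theta$,*
$$W(F,G)+\|F-G\|_{TV}\le C\big(\|A_\theta(F-G)\|_{TV}+\|\theta_F-\theta\|+\|\theta_G-\theta\|\big).$$

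**Proof.** Put $D=F-G$ and $\Delta=\|\theta_F-\theta\|+\|\theta_G-\theta\|$.

*Step 1.* Let $g$ be 1-Lipschitz with $g(\mu)=0$, and put $f(z)=\int K_g^\theta(z,z')\,(F+G)(dz')$. By Proposition 1, $f$ is bounded by $C$ and is $C$-Lipschitz. Symmetry of the kernel gives $D(f)=(F\otimes F-G\otimes G)(K_g^\theta)$. By (9),
$$W(F,G)\le C(\|D\|_{BL}+\Delta).\tag{10}$$

*Step 2.* For $\tau\in[1/3,1]$ let $F_\tau,G_\tau,D_\tau$ be the images of $F,G,D$ under $z\mapsto\tau^B(z-\mu)$. Put $H_\tau=F_\tau+G_\tau$. Then $\|D_1\|_{BL}=\|D\|_{BL}$ and $\|D_\tau\|_{BL}\le C_0\|D\|_{BL}$, with $C_0$ independent of $\varepsilon_0$.

For $\tau\in[1/3,2/3]$, relation (2) and coupling give $W(F_1,F_\tau*F_{1-\tau})\le C\Delta$, and likewise for $G$. Moreover,
$$F_\tau*F_{1-\tau}-G_\tau*G_{1-\tau}=\tfrac12(D_\tau*H_{1-\tau}+D_{1-\tau}*H_\tau).$$
Average over the random $\tau$, whose distribution is symmetric about $1/2$. This gives
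$$\|D_1-\mathsf E_\tau[D_\tau*H_{1-\tau}]\|_{BL}\le C\Delta.\tag{11}$$

Invertible affine maps act continuously on integrable densities. By Lemma 1(ii), the distribution of $\tau^B(\xi-\mu)+v$ is therefore uniformly continuous in total variation as a function of $(F,\theta,\tau,v)\in\mathcal S\times\Theta\times[1/3,2/3]\times[0,1]^s$. Let $Z$ be the distribution of $\zeta$. We can fix $\varepsilon_0$ so that
$$\|H_{1-\tau}-Z*H_{1/2}\|_{TV}\le\frac1{2C_0}\qquad\text{for }|\tau-\tfrac12|\le\varepsilon_0.$$
Any finite signed measure $H$ satisfies $\|D_\tau*H\|_{BL}\le\|D_\tau\|_{BL}\|H\|_{TV}$. Also $\mathsf E_\tau[D_\tau*Z]=A_\theta D$. Hence (11) yields
$$\|D\|_{BL}\le C\Delta+2\|A_\theta D\|_{TV}+\tfrac12\|D\|_{BL}.$$
Together with (10), this proves the bound for $W$.

*Step 3.* With the convolution roots from Lemma 1, we have $D=(F^\circ-G^\circ)*(F^\circ+G^\circ)$. By Lemma 1(iii), a shift by $v$ changes $F^\circ+G^\circ$ by at most $C\|v\|$ in total variation. An optimal coupling of $F^\circ$ and $G^\circ$ now gives
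$$\|D\|_{TV}\le CW(F^\circ,G^\circ)\le C(W(F,G)+\Delta).\qquad\square$$

**Proposition 3.** *Let A.1 hold and let $F^m$ be the empirical measure of the second block. For every $\theta\in\Theta$,*
$$\mathsf E\|A_\theta(F^m-F)\|_{TV}\le C\big(r_N(B)+\|\theta-\theta_F\|\big).$$

**Proof.** A shift by $v$ changes the distribution of $\zeta$ by at most $C\|v\|$ in total variation. So
$$\|A_\theta\delta_z-A_{\theta_F}\delta_z\|_{TV}\le C\|\theta-\theta_F\|(1+\|z\|),$$
and it suffices to treat $\theta=\theta_F=(B,\mu)$.

Let $q_z$ be the density of $A_\theta\delta_z$. By (3), the function $\tau\mapsto|\tau^B(z-\mu)|$ has derivative at least $c|z-\mu|$ on $[1/3,2/3]$. The curve $\tau^B(z-\mu)$ thus spends a time at most $C/|z-\mu|$ in any cube of side $\varepsilon_0$. It follows that $q_z\le C/(1+\|z-\mu\|)$. On the support of $q_z$ we have $\|y\|\le C(1+\|z-\mu\|)$. Therefore
$$q_z(y)\le C/(1+\|y\|)\qquad\text{for all }z,y.$$

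Let $f$ and $f_m$ be the densities of $A_\theta F$ and $A_\theta F^m$. Then
$$\mathsf E|f_m(y)-f(y)|\le\Big(\frac{\mathsf Eq_\xi(y)^2}m\Big)^{1/2}\le C\Big(\frac{f(y)}{N(1+\|y\|)}\Big)^{1/2}.$$
By Lemma 1(i), for a ball $U$ of sufficiently large constant radius, the mass of $f$ outside $t^BU$ is at most $C/t$. Put $I(t)=\int_{t^BU}(1+\|y\|)^{-1}dy$ and let $T\ge1$. Apply the Cauchy–Schwarz inequality on $U$ and on the shells $2^{jB}U\setminus2^{(j-1)B}U$ with $2^j\le T$. Outside these sets use $\mathsf E|f_m-f|\le2f$. We obtain
$$\mathsf E\int|f_m-f|\le\frac CT+\frac C{\sqrt N}\sum_{1\le2^j\le T}\Big(\frac{I(2^j)}{2^j}\Big)^{1/2}.$$

For $s\le2$ we have $I(t)\le Ct^{a_2}$ by (3) and (6), and we let $T\to\infty$. For $s\ge3$ we have $(s-1)a_1>1$, so (6) bounds the sum by $C(V_B(T)/T)^{1/2}$. The choice $T=t_N$ gives $C/t_N$. □

The last proposition supplies the distributions needed for lower bounds. Its proof is in the Appendix.

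**Proposition 4.** *There is $M_0=M_0(s,\mathcal B,b)$ such that the following holds for $M\ge M_0$ and $B\in\mathcal B$.*

(i) *There is a distribution $P_0$ whose shifts $P_0*\delta_v$, $\|v\|\le1$, belong to $\mathcal S(B)$. Their Kullback–Leibler divergence from $P_0$ is at most $C\|v\|^2$, and $\|P_0*\delta_v-P_0\|_{BL}\ge c\|v\|$.*

(ii) *If $s\ge3$ and $t\ge C$, there are an integer $J\ge cV_B(t)$ and distributions $F_w\in\mathcal S(B)$, $w\in\{0,1\}^J$, with*
$$\frac{\|w-w'\|}{2tJ}\le\|F_w-F_{w'}\|_{BL}\le\|F_w-F_{w'}\|_{TV}\le\frac{C\|w-w'\|}{tJ}.$$

## 4. Main results

We estimate $F(g)$ by
$$T_N(g)=\frac1m\sum_{j=1}^mK_g^{\hat\theta}(\xi^{m+j},\xi^{2m+j}).$$
Put $p=a_2^{-1/3}\in(1,2)$ and $\|g\|_*=\sup_z|g(z)|/(1+\|z\|)^p$.

**Theorem 1.** *Let A.1 and A.2 hold. Let $\mathcal G$ be a class of $L$-Lipschitz functions vanishing at zero. Suppose that for each $\varepsilon\in(0,1]$ it can be covered by at most $e^{H/\varepsilon}$ sets of $\|\cdot\|_*$-diameter at most $\varepsilon$. Then*
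$$\mathsf E\sup_{g\in\mathcal G}|T_N(g)-F(g)|\le CN^{-1/2},$$
*where $C$ depends also on $L$ and $H$.*

**Proof.** Condition on $\hat\theta=\theta$. By (9) and Lemma 3, the bias contributes at most $CN^{-1/2}$.

Let $z_-$ and $z_+$ be the smaller and the larger of $1+\|z\|$ and $1+\|z'\|$. By (8), the kernels have the envelope $Cz_-$, whose norm in $L^2(F\otimes F)$ is bounded. Since $pa_2<1$, formula (7) also gives $|K_g^\theta-K_{g'}^\theta|\le C\|g-g'\|_*z_+^p$. Take the geometric mean of these two bounds with weights $1-p/2$ and $p/2$:
$$|K_g^\theta-K_{g'}^\theta|(z,z')\le C\|g-g'\|_*^{p/2}\big[(1+\|z\|)(1+\|z'\|)\big]^{p^2/2}.$$
The last factor has bounded $L^2$ norm by Lemma 1(i), because $p^2<1/a_2$. Hence the $L^2$ bracketing numbers of the kernels satisfy $\log N_{[\,]}(u)\le Cu^{-2/p}$.

The bracketing maximal inequality (van der Vaart 1998, Corollary 19.35) bounds the expected supremum of the centred averages of $m$ independent terms by
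$$Cm^{-1/2}\int_0^{e}\sqrt{1+\log N_{[\,]}(u)}\,du,$$
where $e$ is the $L^2$ norm of the envelope. This integral is bounded because $p>1$. □

**Theorem 2.** *Let A.1, A.2 and B.1–B.3 hold. The sample determines a distribution $\tilde F_N\in\mathcal S$ and a set $X_N\subset X$ such that $\varphi_N=\inf_{x\in X_N}\Phi(x,\tilde F_N)$ satisfies*
$$\mathsf E|\varphi_N-\varphi(F)|\le CN^{-1/2}.$$
*If a measurable $x_N\in X_N$ solves the estimated problem up to an error $N^{-1/2}$, then*
$$\mathsf E\big[|\Phi(x_N,F)-\varphi(F)|+\operatorname{dist}(x_N,X_F)\big]\le CN^{-1/2}.$$
*Here $C$ depends also on the data in B.1–B.3. For $M\ge M_0$, no estimator of the optimal value has a smaller order of error uniformly over $\mathcal S(B)$, even for $\Phi(x,F)=\mathsf E_F\xi_1$.*

**Proof.** Let $Y$ be a bounded set containing $\mathsf E_Gh(x,\xi)$ for all $x\in X$ and $G\in\mathcal S$. Let $\mathcal G$ consist of the functions
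$$h_j(x,\cdot)-h_j(x,0),\qquad\bar g_0(x,\cdot,y)-\bar g_0(x,0,y),\qquad\gamma(\ell(x,\cdot)-\ell(x,0)),$$
where $x\in X$, $y\in Y$, and $\gamma$ is 1-Lipschitz on $R^1$ with $\gamma(0)=0$.

We check the covering condition. By B.1, the parameters $x,y$ contribute a factor polynomial in $1/\varepsilon$. On the set $\{v:2^j\le1+|v|<2^{j+1}\}$, the usual grid approximation divides the functions $\gamma$ into at most $\exp(C2^{j(1-p)}/\varepsilon)$ classes of uniform diameter $\varepsilon2^{jp}$. One class suffices when $\varepsilon2^{jp}\ge2^{j+2}$. Taking all $j\ge0$ together gives at most $e^{C/\varepsilon}$ classes, within which $|\gamma(v)-\gamma'(v)|\le\varepsilon(1+|v|)^p$. Thus Theorem 1 applies.

Let $\tilde F_N$ minimize $\sup_{\mathcal G}|G(g)-T_N(g)|$ over $G\in\mathcal S$. Since $F$ is a competitor, the quantity $e_N=\sup_{\mathcal G}|(\tilde F_N-F)(g)|$ has expectation at most $CN^{-1/2}$. It bounds the error in each component of $\mathsf Eh$, the error in $\mathsf E\bar g_0$ at any fixed $y\in Y$, and the distance $W$ between the loss distributions. By B.1 and B.2,
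$$\sup_{x\in X}|\Phi(x,\tilde F_N)-\Phi(x,F)|\le Ce_N.\tag{12}$$

If $X_F=X$, take $X_N=X$. Otherwise let $\hat k$ be the vector of empirical marginal quantiles. Take $X_N=X(\hat k)$ if this set is nonempty, and $X_N=X$ if not. By B.3 and Hoeffding's inequality, each coordinate of $\hat k-k_F$ exceeds $u<\delta$ in modulus with probability at most $2e^{-2N\vartheta^2u^2}$ (Kaňková 2013, Lemma 5). The Hausdorff distance between $X_N$ and $X_F$ is at most $C\min(1,\|\hat k-k_F\|)$, so its expectation is at most $CN^{-1/2}$.

The function $\Phi(\cdot,F)$ is $C$-Lipschitz by B.1 and B.2. Both upper bounds now follow from (12).

For the lower bound, use Proposition 4(i) with $v=cN^{-1/2}e_1$ and small $c$. The two sample distributions have divergence at most $1/2$, while the means differ by $cN^{-1/2}$. By Pinsker's inequality, every test between them has an average error probability of at least $1/4$. □

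**Theorem 3.** *Let $M\ge M_0$, and let $\rho$ be either $W$ or the total variation distance. For all $B\in\mathcal B$ and $N\ge3$,*
$$\inf_{\hat F_N}\ \sup_{F\in\mathcal S(B)}\mathsf E\,\rho(\hat F_N,F)\asymp r_N(B),\tag{13}$$
*where the infimum runs over all estimators based on $N$ independent observations. A single estimator, not depending on $B$, attains this order for all $B\in\mathcal B$ in each of the following cases:*

(i) *all matrices in $\mathcal B$ are diagonal;*

(ii) *$s\ge3$ and $\rho$ is the total variation distance.*

**Proof.** For $\theta\in\Theta$ let $\hat F_\theta$ minimize
$$\|A_\theta(G-F^m)\|_{TV}+\|\theta_G-\theta\|$$
over $G\in\mathcal S$. Comparing with $G=F$ and using Propositions 2 and 3, we get
$$\mathsf E\big[W(\hat F_\theta,F)+\|\hat F_\theta-F\|_{TV}\big]\le C\big(r_N(B)+\|\theta-\theta_F\|+N^{-1}\big).\tag{14}$$
For $s\ge3$, (6) implies
$$r_N(B)\ge cN^{-1/(1+2a_1)}\ge c\sqrt{\log N/N}.\tag{15}$$
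Under A.2, substitute $\hat\theta$ into (14), which is allowed because $\hat\theta$ is independent of $F^m$. Lemma 3 gives the upper bound in (13) and assertion (i).

For (ii), compute $\hat F_\theta$ on an $N^{-1/2}$-net of $\Theta$ with $k\le N^C$ points. Given $k$ densities and $m$ further observations, the minimum distance selection rule has expected $\mathcal L_1$ error at most three times the best error plus $C\sqrt{\log(k+1)/m}$ (Devroye and Lugosi 2001, Chapter 6). Apply this rule to the third block. Relations (14) and (15) give (ii).

For $s\le2$, the lower bound follows from Proposition 4(i), as in Theorem 2. For $s\ge3$ we use Assouad's method. Take $t=\lambda t_N$ in Proposition 4(ii). By (6), $tJ\ge c\lambda N$. So for a sufficiently large constant $\lambda$,
$$\|F_w^{\otimes N}-F_{w'}^{\otimes N}\|_{TV}\le\frac{CN}{tJ}\le1\qquad\text{whenever }\|w-w'\|=1.$$
Given an estimator $\hat F_N$, let $F_{\hat w}$ be a member of the family nearest to it in $\|\cdot\|_{BL}$. Then
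$$\rho(\hat F_N,F_w)\ge\|\hat F_N-F_w\|_{BL}\ge\frac{\|\hat w-w\|}{4tJ}.$$
If $w$ is uniformly distributed, each coordinate of $\hat w$ is wrong with probability at least $1/4$. The risk is therefore at least $1/(16\lambda t_N)$. □

**Corollary 1.** *Let $s\ge3$, $M\ge M_0$ and $B=\operatorname{diag}(1/\nu_i)\in\mathcal B$, where $\nu_1\le\dots\le\nu_s$. The minimax risk in (13) has the order*
$$\left(\frac{1+(1/\nu_1-1/\nu_2)\log N}{N}\right)^{1/(1+d)},\qquad d=\sum_{i=2}^s\frac1{\nu_i}.$$
*For $\nu$-stable vectors this is $N^{-\nu/(s-1+\nu)}$.*

**Proof.** Here $V_B(t)=t^d(1+(1/\nu_1-1/\nu_2)\log t)$ and $\log t_N\asymp\log N$. □

**Remark 3.** The empirical measure loses a power of $N$ in every dimension. The error of the sample mean is distributed as $N^{B-I}(\xi-\mu)$, so $\mathsf EW(F^N,F)\ge cN^{a_1-1}$. This exceeds $N^{-1/2}$ by a power of $N$. Since $F$ has a bounded density, also $W(F^N,F)\ge cN^{-1/s}$. For $s\ge3$, on the other hand, (6) gives $r_N(B)\le CN^{-1/(1+(s-1)a_2)}$.

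## 5. Conclusion

For operator stable data with a known or diagonal exponent, the rate $N^{-(1-1/\nu)}$ is a limitation of the empirical measure. A Lipschitz problem satisfying B.1–B.3 can be solved at the same rate as under light tails, without a parametric model of dependence. Estimating the entire distribution is harder from dimension three on, and Theorem 3 gives the exact order of that difficulty.

The theorems assume exact stability. For an unknown non-diagonal exponent we have proved only the total variation result for $s\ge3$. The estimator $T_N$ is explicit once $\hat\theta$ is given, but we have not studied how to compute the minimum distance steps efficiently.

## Appendix

**Proof of Proposition 4.** For a finite measure $\pi$ with a finite second moment, let $P_\pi$ be the infinitely divisible distribution with characteristic function
$$\exp\int\!\!\int_0^\infty\big(e^{i\langle u,r^B\omega\rangle}-1-i\langle u,r^B\omega\rangle\big)\frac{dr}{r^2}\,\pi(d\omega).\tag{16}$$
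The integrals $\int_0^1r^{2a_1-2}dr$ and $\int_1^\infty r^{a_2-2}dr$ are finite. Hence $P_\pi$ is well defined and has mean zero, and its first absolute moment is bounded in terms of $\int(1+\|\omega\|^2)\,d\pi$. A change of scale in $r$ proves (2).

Let $\pi_0$ be $\beta$ times the standard normal distribution, and put $P_0=P_{\pi_0}$. For $\beta=1$ the real part of the exponent in (16) is continuous and negative on the compact set $\mathcal B\times\{\|u\|=1\}$. Choose $\beta$ so that it is at most $-b$ there. Adding mass to $\pi_0$ preserves this bound.

Choose $M_0$ so that $\mathcal S(B)$ contains $P_{\pi_0+\pi}*\delta_v$ whenever $\|v\|\le1$ and $\pi$ is a measure of mass at most 2 on $\{|\omega|\le3\}$.

**(i)** The distribution $P_0$ is that of $\sum_kr_k^B\gamma_k$. Here $r_1>r_2>\dots$ are Poisson points with intensity $\beta r^{-2}dr$, and the $\gamma_k$ are independent standard normal vectors. Condition on everything except $\gamma_1$. Convexity of the divergence and the formula for a normal shift bound the divergence by
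$$C\,\mathsf E\|r_1^{-B}v\|^2\le C\|v\|^2,$$
since $1/r_1$ is exponentially distributed. For the lower bound in $\|\cdot\|_{BL}$, compare characteristic functions at a small constant multiple of $e_i$, where $|v_i|$ is maximal.

**(ii)** Distances and orthogonality now refer to the inner product in (3). Let $R\ge1$ be a constant to be fixed in Step 3, and let $t$ be large in terms of $R$. Put $Q=144$, $R'=7Q^2R$ and
$$O(z)=\{r^Bz:r>0\},\qquad Z=t^B\{1\le|\omega|\le2\},\qquad Z'=t^B\{\tfrac12\le|\omega|\le3\}.$$
Assume $t^{-1/2}R'\le1/4$. By (3), the $R'$-neighbourhood of $Z$ lies in $Z'$. Applying $t^{-B}$ and (3) also shows that
$$z,z'\in Z',\quad|z-r^Bz'|\le R'\quad\Longrightarrow\quad 1/Q\le r\le Q.\tag{17}$$
For such $r$, the maps $r^{\pm B}$ have norm at most $Q$.

*Step 1: separated orbits.* Choose a maximal family $z_1,\dots,z_J\in Z$ with $\operatorname{dist}(z_j,O(z_i))>R'$ for all $i\ne j$. By maximality and (17), $Z$ is covered by the $QR'$-neighbourhoods of the arcs $\{r^Bz_j:1/Q\le r\le Q\}$.

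The $j$-th arc has length at most $C|z_j|$, and $|z_j|\ge t^{1/2}$. For large $t$, its neighbourhood has volume at most $C_R|z_j|$ and consists of points of norm at least $|z_j|/(2Q)$. Therefore $\int_Zdz/|z|\le C_RJ$. By homogeneity and Lemma 2, $J\ge c_RV_B(t)$.

Choose $v_j$ orthogonal to $Bz_j$ with $|v_j|=6QR$. We claim that
$$\operatorname{dist}(z_j,O(z_i\pm v_i))>2R\qquad\text{for all }i,j.\tag{18}$$
Suppose that $|z_j-r^B(z_i\pm v_i)|\le2R$, so that (17) applies. If $i\ne j$, then $|z_j-r^Bz_i|\le2R+6Q^2R\le R'$, which is impossible. If $i=j$, then
$$|r^{-B}z_j-z_j\mp v_j|\le2QR.\tag{19}$$
Thus $|r^{-B}z_j-z_j|\le8QR$, and (3) gives $|\log r|\le CR/|z_j|$. Consequently
$$r^{-B}z_j-z_j=-(\log r)Bz_j+e,\qquad |e|\le CR^2/|z_j|\le QR$$
for large $t$. By orthogonality, the left side of (19) is then at least $5QR$. This contradiction proves (18).

*Step 2: the family.* Let $\pi_w$ be the image under $t^{-B}$ of
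$$\frac1J\sum_{j=1}^J\big[w_j(\delta_{z_j+v_j}+\delta_{z_j-v_j})+2(1-w_j)\delta_{z_j}\big].$$
Put $F_w=P_{\pi_0+\pi_w}\in\mathcal S(B)$. For fixed $w,w'$ and a bounded Borel function $f$, define
$$H=\int_0^1P_{\pi_0+\tau\pi_w+(1-\tau)\pi_{w'}}\,d\tau,\qquad\bar f(z)=\int f(z+y)\,H(dy).$$
Write $\Delta_vf(z)=f(z+v)+f(z-v)-2f(z)$. Then
$$(F_w-F_{w'})(f)=\frac1{tJ}\sum_{j=1}^J(w_j-w_j')\int_0^\infty\Delta_{r^Bv_j}\bar f(r^Bz_j)\,\frac{dr}{r^2}.\tag{20}$$

For $f(z)=e^{i\langle u,z\rangle}$, this follows by differentiating (16) in $\tau$, because the affine terms cancel in second differences. Every distribution in the mixture $H$ belongs to $\mathcal S(B)$. Lemma 1(iii) therefore gives $|\Delta_v\bar f|\le C\sup|f|\min(1,|v|^2)$. Since $2a_1>1$, each integral in (20) is at most $CR^2\sup|f|$ in modulus.

Both sides of (20) thus define finite signed measures with the same Fourier transform. This proves (20) in general, together with the upper bound in (ii).

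*Step 3: separation.* Let $\Gamma_j=\{r^Bz_j:1\le r\le2\}$. For $r\ge1$ the map $r^{-B}$ contracts distances and preserves orbits. By Step 1, $\Gamma_j$ is therefore farther than $2R$ from every orbit $O(z_i\pm v_i)$, and from every $O(z_i)$ with $i\neq j$.

Let $f_0$ equal $w'_j-w_j$ on the $R$-neighbourhood of $\Gamma_j$, and zero outside these disjoint neighbourhoods. Let $f$ be its convolution with a smooth probability density on the unit ball, rescaled to radius $R$. Then:

- $|f|\le1$, and the derivatives of order $k\le3$ are bounded by $CR^{-k}$;
- $f=0$ on all orbits $O(z_j\pm v_j)$;
- $(w'_j-w_j)f\ge0$ on $O(z_j)$, and $f=w'_j-w_j$ on $\Gamma_j$.

If $\bar f$ is replaced by $f$ in (20), each term of the sum with $w_j\ne w'_j$ is at least $2\int_1^2r^{-2}dr=1$.

The first absolute moment of $H$ is at most $M_0$. Hence $\bar f-f$ is bounded by $C/R$, and its second derivatives are bounded by $C/R^3$. Since $|r^Bv_j|\le6QRr^{a_1}$ for $r\le1$, we obtain
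$$|\Delta_{r^Bv_j}(\bar f-f)|\le CR^{-1}\min(1,r^{2a_1}),$$
with $C$ independent of $R$ and $t$. The replacement thus changes each term by at most $C/R$.

Fix $R$ so large that this is at most $1/2$ and that $f$ is 1-Lipschitz for $\|\cdot\|$. Then $(F_w-F_{w'})(f)\ge\|w-w'\|/(2tJ)$, which completes the proof. □
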